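\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}[prop]{Remark}

\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\bX}{\bo X}
\newcommand{\bY}{\bo Y}
\newcommand{\bZ}{\bo Z}
\newcommand{\bA}{\bo A}
\newcommand{\bB}{\bo B}
\newcommand{\bQ}{\bo Q}
\newcommand{\bx}{\bo x}
\newcommand{\by}{\bo y}
\newcommand{\bt}{\bo t}
\newcommand{\bh}{\bo h}
\newcommand{\J}{\mathbf J}
\newcommand{\hA}{\widehat{\bo A}}
\newcommand{\hG}{\widehat{\bo\Gamma}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\e}{\mathrm e}

\title{\bf A Short Proof of Consistency for Characteristic Function Tests of Independent Component Models}
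\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hallin, Meintanis, and Nordhausen (2024) test the independent component model by comparing joint and marginal empirical characteristic functions of the estimated components or of their ranks. We give a short proof of their consistency theorem under their assumptions: a positive integrable weight, a strongly convergent estimator of the mixing matrix and, for ranks, continuous marginals and strictly monotone scores. One elementary lemma covers both statistics, and no uniform limit theorem is used. A variance bound then yields the consistency of the permutation tests; the bootstrap with re-estimation is shown to need a further assumption. Their other principal claim, that the permutation tests have exact size, is false: for a vanishing perturbation of the FOBI estimator, the null rejection probability can tend to one. For absolutely continuous observations, minimizing the rank statistic over all unmixing matrices gives a consistent affine-invariant test of size at most the nominal one.
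\end{abstract}

\section{Introduction}
\subsection{Testing the independent component model}

A random vector $\bX$ in $\R^p$, $p>1$, follows an {\it independent component model} (ICM) if
\begin{equation}\label{ICM}
\bX=\bo\mu+\bo\Omega\bZ
\end{equation}
for some $\bo\mu\in\R^p$, some invertible {\it mixing matrix} $\bo\Omega$, and some $\bZ$ with mutually independent components. Call this hypothesis ${\cal H}_0$. \citet{HMN}, hereafter HMN, test it by estimating $\bo\Omega$ and measuring how far the empirical characteristic function (CF) of the residuals, or of their scored ranks, is from the product of its marginals. Tests built on other statistics are due to \citet{MT}, \citet{AFS}, \citet{SD}, and, in high dimension, \citet{LWL}.

The consistency theorem of HMN (their Propositions 5.1 and 5.2 and Corollary 5.3) says that, under a fixed alternative, both statistics diverge almost surely and the tests are consistent. It assumes a positive integrable weight and a strongly convergent estimator and, for ranks, continuous marginals and strictly monotone scores. Their proof has two parts. For the residuals, it adapts \citet{MI} and absorbs the estimation error through the locally uniform strong law for empirical CFs \citep{Csorgo}. For the ranks, it combines the Glivenko--Cantelli theorem, the continuous mapping theorem, and the continuity theorem for CFs. A third step is needed, and is not given there: one must bound the critical values. The closest treatment of that step known to us is by \citet{RSS}, who expand the permuted statistic into three multiple sums and count coincidences of indices. Their computation uses i.i.d.\ inputs, which residuals and ranks are not. We know of no later proof of the HMN theorem.

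Our proof uses no uniform convergence and no weak convergence theory. It rests on the observation that a normalized rank and an empirical CF are the same kind of object, namely the sample mean of a bounded function that depends on the data. Fatou's lemma shows that such means converge as soon as the sample frequencies of cubes do. Applied to exponentials, this settles the first statistic. Applied to indicators of half-spaces and then to exponentials, it settles the second. The permutational critical values are bounded by computing a single covariance. Apart from basic integration theory, we use only the strong law for Bernoulli trials and the fact that a CF determines its distribution. The theorem is obtained in full for the statistics and for the permutation tests. For the bootstrap variant of HMN, which re-estimates $\bo\Omega$, it is false without a further assumption, and we prove it under one.

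The devices are classical, and our contribution is their use here. Lemma~\ref{plug} is a case of dominated convergence for varying measures \citep{Serfozo,FKZ}, and we prove it by envelopes in the manner of \citet{Wald}. Lemma~\ref{var} is a permutation variance calculation of the kind found in \citet{Hoeffding}; moment bounds on permutational critical values are also used by \citet{RSS} and \citet{KBW}.

HMN also assert, as their main theoretical novelty, that the permutation tests have exact size $\alpha$ for every estimator that is symmetric in the observations. We cannot offer a proof of this, because it is false. We give a counterexample and, for absolutely continuous observations, a modified rank test that is consistent, affine-invariant, and of size {\it at most} $\alpha$.

\subsection{The test statistics}

Let $W\ge0$ be a weight function on $\R^p$ with $w\coloneqq\int W(\bt)\,{\rm d}\bt<\infty$. For a random vector $\bY=(Y_1,\ldots,Y_p)^\top$, put
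\begin{equation}\label{Delta}
D_{\bY}(\bt)\coloneqq\E\,\e^{\imath\bt^\top\bY}-\prod_{\ell=1}^p\E\,\e^{\imath t_\ell Y_\ell}
\quad\text{and}\quad
\Delta(\bY)\coloneqq\int_{\R^p}|D_{\bY}(\bt)|^2\,W(\bt)\,{\rm d}\bt .
\end{equation}
For $n\ge2$ points of $\R^p$, let $T(\by_1,\ldots,\by_n)\coloneqq n\Delta(\bY)$, where $\bY$ has the empirical distribution of these points.

Let $\bX_1,\bX_2,\ldots$ be independent copies of $\bX$, and let $J_1,\ldots,J_p:(0,1)\to\R$ be {\it score functions}. For a $(p\times p)$ matrix $\bA$, define the ranks
$R_{j\ell}\coloneqq\#\{k\le n:(\bA\bX_k)_\ell\le(\bA\bX_j)_\ell\}$ and the scored rank vectors $\bo S_j\coloneqq\big(J_\ell(R_{j\ell}/(n+1))\big)_{\ell=1}^p$, and set
\begin{equation}\label{TS}
T_n(\bA)\coloneqq T(\bA\bX_1,\ldots,\bA\bX_n)
\quad\text{and}\quad
T_n^{\J}(\bA)\coloneqq T(\bo S_1,\ldots,\bo S_n).
\end{equation}
The statistics of HMN are $T_n(\hA_n)$ and $T_n^{\J}(\hA_n)$, where $\hA_n\coloneqq\widehat{\bo\Omega}_n^{-1}$ is an estimated {\it unmixing matrix}. Location plays no role, since a shift changes neither $|D_{\bY}|$ nor the ranks.

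\subsection{Outline of the paper}

Sections \ref{sec2} and \ref{sec3} contain the whole proof of the consistency theorem: the former bounds the permutational $p$-values and the latter finds the limits of the statistics. Section~\ref{sec4} deals with the claim of exact size, and Section~\ref{sec5} sums up. Resampling with re-estimation is treated in Appendix~\ref{AppA}.

\section{Permutational critical values}\label{sec2}

Let $\pi_1,\ldots,\pi_p$ be independent uniform permutations of $\{1,\ldots,n\}$, and write $\E_\pi$ and $\Prob_\pi$ for expectation and probability with the data held fixed. Let $T=T(\by_1,\ldots,\by_n)$, where the $\by_j$ are the residuals or their scored ranks. Denote by $T^\pi$ the value of $T$ after each $y_{j\ell}$ has been replaced with $y_{\pi_\ell(j)\ell}$. The permutation test of HMN (their Section 4.1) rejects when the $p$-value $q\coloneqq\Prob_\pi(T^\pi\ge T)$ is at most $\alpha\in(0,1)$.

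\begin{lem}\label{var}
Let $u_{j\ell}$ be complex numbers with $|u_{j\ell}|\le1$ and means $m_\ell\coloneqq n^{-1}\sum_ju_{j\ell}$. Then
\[
\E_\pi\Big|\frac1n\sum_{j=1}^n\prod_{\ell=1}^pu_{\pi_\ell(j)\ell}-\prod_{\ell=1}^pm_\ell\Big|^2\le\frac2n .
\]
\end{lem}

\begin{proof}
Each of the $n$ summands has mean $\prod_\ell m_\ell$ and variance at most one. Any two of them have covariance $\prod_\ell b_\ell-\prod_\ell|m_\ell|^2$, where
\[
b_\ell\coloneqq\frac{n^2|m_\ell|^2-\sum_j|u_{j\ell}|^2}{n(n-1)}\in\Big[-\frac1{n-1},\,|m_\ell|^2\Big]
\]
because $n|m_\ell|^2\le\sum_j|u_{j\ell}|^2\le n$. If no $b_\ell$ is negative, this covariance is at most zero. Otherwise it is at most $|\prod_\ell b_\ell|\le1/(n-1)$. The sum therefore has variance at most $2n$.
\end{proof}

Take $u_{j\ell}=\e^{\imath t_\ell y_{j\ell}}$ and integrate against $W$. As the permutations preserve the marginal empirical CFs, we get, for any data,
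\begin{equation}\label{pval}
\E_\pi T^\pi\le2w,\qquad\text{hence}\qquad q\le 2w/T
\end{equation}
by Markov's inequality.

The {\it sampled} version of the test draws $M$ independent copies of $T^\pi$, counts the number $N$ of those that are at least $T$, and rejects if $(N+1)/(M+1)\le\alpha$. We assume $\alpha(M+1)\ge1$, since otherwise it never rejects. By Markov's inequality again, it fails to reject with probability
\begin{equation}\label{MC}
\Prob_\pi\big(N\ge\lfloor\alpha(M+1)\rfloor\big)\le\frac{Mq}{\lfloor\alpha(M+1)\rfloor}\le\frac{2q}{\alpha}.
\end{equation}

\section{Consistency}\label{sec3}

The two assumptions are those of HMN.

\begin{ass}\label{a1}
$W$ is integrable and Lebesgue-a.e.\ positive.
\end{ass}

\begin{ass}\label{a2}
$\widehat{\bo\Omega}_n$ converges a.s.\ to a nonrandom invertible matrix. Equivalently, $\hA_n\to\bA$ a.s.\ for some nonrandom invertible $\bA$.
\end{ass}

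Let $P$ be the distribution of $\bX$ and $P_n$ the empirical distribution of $\bX_1,\ldots,\bX_n$, and write $Pf$ for $\int f\,{\rm d}P$. The {\it dyadic cubes} $2^{-k}(\bo m+[0,1)^p)$, $k\ge1$, $\bo m\in\mathbb Z^p$, form a countable family. By the strong law for Bernoulli trials, with probability one,
\begin{equation}\label{cubes}
P_n(C)\to P(C)\quad\text{for every dyadic cube }C.
\end{equation}
The next two results are deterministic consequences of \eqref{cubes}, so the functions and matrices in them may depend on the data in any way. Write $f_n\rightsquigarrow f$ if $f$ is Borel and, for $P$-almost every $\bx$, we have $f_n(\bx_n)\to f(\bx)$ whenever $\bx_n\to\bx$. Equivalently, $f_n(\by)\to f(\bx)$ as $n\to\infty$ and $\by\to\bx$ jointly.

\begin{lem}\label{plug}
Assume \eqref{cubes}. If the functions $f_n:\R^p\to\mathbb C$ are uniformly bounded and $f_n\rightsquigarrow f$, then $P_nf_n\to Pf$.
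\end{lem}

\begin{proof}
By linearity we may take $0\le f_n\le1$. Let $g_k(\bx)$ be the infimum of $f_n(\by)$ over all $n\ge k$ and all $\by$ in the dyadic cube of side $2^{-k}$ containing $\bx$. Since $g_k$ is constant on each such cube, \eqref{cubes} and Fatou's lemma for series give
\[
\liminf_nP_nf_n\ge\liminf_nP_ng_k\ge Pg_k .
\]
As $k\to\infty$, $g_k\uparrow f$ $P$-a.e., so $\liminf_nP_nf_n\ge Pf$. The same bound for $1-f_n$ completes the proof.
\end{proof}

If $\bZ$ has continuous marginal distribution functions $F_\ell$, write $\bZ^{\J}\coloneqq\big(J_\ell(F_\ell(Z_\ell))\big)_{\ell=1}^p$.

\begin{prop}\label{limit}
Let Assumption~\ref{a1} and \eqref{cubes} hold. Let $\bA_n\to\bA$ be any convergent sequence of $(p\times p)$ matrices, and put $\bZ\coloneqq\bA\bX$. Then
\begin{enumerate}
\item[(i)] $T_n(\bA_n)/n\to\Delta(\bZ)$;
\item[(ii)] $T^{\J}_n(\bA_n)/n\to\Delta(\bZ^{\J})$, provided that $\bZ$ has continuous marginals and the scores are strictly monotone.
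\end{enumerate}
Each limit is zero if and only if the components of $\bZ$ are mutually independent.
\end{prop}

\begin{proof}
Let $\bh_n\rightsquigarrow\bh$ be maps from $\R^p$ to $\R^p$. Lemma~\ref{plug} gives $P_n\e^{\imath\bt^\top\bh_n}\to P\e^{\imath\bt^\top\bh}$ for every $\bt$. This includes the marginal CFs, which correspond to $\bt$ on the axes. The integrand in \eqref{Delta} is at most $4W$, so dominated convergence yields
\begin{equation}\label{hlimit}
T\big(\bh_n(\bX_1),\ldots,\bh_n(\bX_n)\big)/n\to\Delta(\bh(\bX)).
\end{equation}
The choice $\bh_n(\bx)=\bA_n\bx$ proves (i).

For (ii), let $G_{n\ell}(z)\coloneqq\frac n{n+1}P_n\{\bx:(\bA_n\bx)_\ell\le z\}$. If $z_n\to z$, then
\[
\mathbf 1\{(\bA_n\bx)_\ell\le z_n\}\rightsquigarrow\mathbf 1\{(\bA\bx)_\ell\le z\},
\]
since convergence can fail only on the $P$-null set $\{(\bA\bx)_\ell=z\}$. Lemma~\ref{plug} thus gives $G_{n\ell}(z_n)\to F_\ell(z)$. Now $F_\ell(Z_\ell)$ is uniform on $(0,1)$, so it a.s.\ avoids the countably many discontinuities of $J_\ell$. With $J_\ell(0)$ defined arbitrarily, it follows that
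\[
h_{n\ell}(\bx)\coloneqq J_\ell\big(G_{n\ell}((\bA_n\bx)_\ell)\big)\rightsquigarrow J_\ell\big(F_\ell((\bA\bx)_\ell)\big).
\]
For this choice, $\bh_n(\bX_j)$ is the scored rank vector $\bo S_j$, and \eqref{hlimit} is (ii).

Finally, $D_{\bY}$ is continuous and $W>0$ a.e. Hence $\Delta(\bY)=0$ exactly when $D_{\bY}\equiv0$, that is, when $\bY$ has independent components. This holds for $\bZ^{\J}$ if and only if it holds for $\bZ$, because $Z_\ell=F_\ell^{-1}(J_\ell^{-1}(Z_\ell^{\J}))$ a.s., with $F_\ell^{-1}$ the quantile function.
\end{proof}

\begin{cor}[The consistency theorem]\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let the components of $\bA\bX$ be dependent, as they are whenever ${\cal H}_0$ fails. Then $T_n(\hA_n)\to\infty$ a.s., and the permutation test based on it, exhaustive or sampled, rejects with probability tending to one. The same holds for $T_n^{\J}(\hA_n)$ if $\bA\bX$ has continuous marginals and the scores are strictly monotone.\footnote{HMN use the same two conditions: they state the second, and take $F_\ell(Z_\ell)$ to be uniform.}
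\end{cor}

\begin{proof}
By Proposition~\ref{limit}, the statistic divided by $n$ has a positive limit a.s. Hence $q=O(1/n)$ a.s.\ by \eqref{pval}. For the sampled test, take expectations in \eqref{MC}.
\end{proof}

\section{Size and distribution-freeness}\label{sec4}
\subsection{The permutation tests are not exact}\label{notexact}

HMN derive exact size from the assertion that, under ${\cal H}_0$, all coordinatewise rearrangements of the residuals $\widehat{\bZ}_j\coloneqq\hA_n\bX_j$ are equally likely. The latent sample has this property. However, the map from the latent sample to the residuals mixes the coordinates, and it does not commute with their separate rearrangement.

The assertion fails for each of the estimators that they use (FOBI, JADE, and FastICA). All three produce residuals whose sample covariance matrix is the identity, so that
\[
\sum_{j,k=1}^n(\widehat Z_{j1}-\widehat Z_{k1})(\widehat Z_{j2}-\widehat Z_{k2})=0 .
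\]
If the first two coordinates had the same ranks, this sum would be positive. That configuration therefore never occurs, although a random rearrangement produces it with probability at least $1/n!$.

We now show that the conclusion about size fails too. The FOBI unmixing matrix $\hG_n$ \citep{Cardoso} standardizes the sample and then diagonalizes, by an orthogonal matrix, the sample mean of $\|\bx\|^2\bx\bx^\top$. We order the eigenvalues decreasingly and choose the signs so that the residuals have positive skewness. This estimator is symmetric in the observations and affine-equivariant. It is a continuous function of the moments of order at most four wherever the covariance matrix is invertible, the eigenvalues are distinct, and the skewnesses are nonzero. Write $\bQ_\theta$ for the rotation of the plane through the angle $\theta$.

\begin{prop}\label{counter}
Let Assumption~\ref{a1} hold and let the scores be strictly monotone. Let $p=2$, and let $\bX$ have independent standardized ${\rm Beta}(1,3)$ and ${\rm Beta}(1,2)$ components, so that ${\cal H}_0$ holds with $\bo\Omega=\bo I_2$. There is a deterministic sequence $\theta_n\to0$ such that the symmetric, affine-equivariant estimator $\hA_n\coloneqq\bQ_{\theta_n}\hG_n$ converges a.s.\ to $\bo I_2$, while both permutation tests reject with probability tending to one, for every $\alpha\in(0,1)$.
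\end{prop}

\begin{proof}
The components are bounded and positively skewed, with excess kurtoses $\kappa_1=2/21$ and $\kappa_2=-3/5$. Since $\E\|\bX\|^2\bX\bX^\top={\rm diag}(\kappa_1+4,\kappa_2+4)$, we have $\hG_n\to\bo I_2$ a.s.

For $0<\theta<\pi/2$, the support of $\bQ_\theta\bX$ is a tilted rectangle. It is not a product set, so the components of $\bQ_\theta\bX$ are dependent. By Proposition~\ref{limit} and \eqref{pval}, for each fixed $k\ge1$, both $p$-values computed with the estimator $\bQ_{1/k}\hG_n$ tend to zero a.s. Choose $n_1<n_2<\cdots$ such that their expectations are at most $1/k$ for all $n\ge n_k$, and put $\theta_n\coloneqq1/k$ for $n_k\le n<n_{k+1}$. Then $\hA_n\to\bo I_2$ a.s., and $\E q\to0$ for both tests. The sampled tests are covered by \eqref{MC}.
\end{proof}

Estimating the mixing matrix anew from each permuted sample does not restore the claim; see Remark~\ref{refit}.

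\subsection{A rank test with guaranteed level}

The permutational critical values for ranks are valid if the unmixing matrix is chosen to minimize the rank statistic itself. This is an instance of the familiar principle of maximizing a $p$-value over a nuisance parameter \citep{Dufour}; see \citet{DW} for the inversion of independence tests in a related model. Minimizers of dependence criteria are used for estimation by \citet{CB}, \citet{MT}, and \citet{NB}.

Let $T_n^{\min}$ be the minimum of $T_n^{\J}(\bA)$ over all invertible $\bA$.\footnote{There are finitely many rank arrays. The samples for which a given array occurs for some $\bA$ form the projection of a $\sigma$-compact set. Hence the minimum is attained and is measurable.} Let $c_{n,\alpha}$ be the $(1-\alpha)$-quantile of $T^\pi$ for the nonrandom array $y_{j\ell}=J_\ell(j/(n+1))$.

\begin{prop}\label{repair}
Let Assumption~\ref{a1} hold, let the scores be strictly monotone, and let $\bX$ have a density. The test that rejects when $T_n^{\min}>c_{n,\alpha}$ is affine-invariant and has size at most $\alpha$ for every $n\ge2$. If ${\cal H}_0$ fails, then $\liminf_nT_n^{\min}/n>0$ a.s., and the power tends to one.
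\end{prop}

\begin{proof}
An invertible affine transformation of the data does not change the collection of attainable rank arrays, which gives invariance. Under ${\cal H}_0$, the coordinatewise ranks of the $\bo\Omega^{-1}\bX_j$ are $p$ independent uniform permutations. Hence
\[
\Prob(T_n^{\min}>c_{n,\alpha})\le\Prob\big(T_n^{\J}(\bo\Omega^{-1})>c_{n,\alpha}\big)\le\alpha .
\]

Let ${\cal H}_0$ fail, fix a realization satisfying \eqref{cubes}, and suppose that $T_n^{\min}/n\to0$ along a subsequence. Scaling the rows of the minimizers to unit length leaves the ranks unchanged. Along a further subsequence, they then converge to a matrix $\bA$ with unit rows, and $\bA\bX$ has continuous marginals. Apply Proposition~\ref{limit}, with $\bA_n=\bA$ off that subsequence: the components of $\bA\bX$ are independent. A nontrivial linear combination of independent atomless variables is atomless, so $\bA$ is invertible. Thus ${\cal H}_0$ holds, a contradiction. Finally, $c_{n,\alpha}\le2w/\alpha$ by \eqref{pval}.
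\end{proof}

Since $T_n^{\J}(\hA_n)\ge T_n^{\min}$, this also shows that the rank permutation test of HMN, with such weights and scores, is consistent against every absolutely continuous alternative without Assumption~\ref{a2}.

\section{Conclusions}\label{sec5}

The consistency of the HMN permutation tests follows from two elementary facts: the sample frequencies of cubes converge, and a permuted statistic has mean at most $2\int W$. Their size is a separate matter, and it is not controlled by the symmetry, equivariance, and strong consistency of the estimator. For absolutely continuous observations, the minimized rank statistic does control it. That test may be conservative, and it requires a global minimization whose cost we have not studied.

\begin{thebibliography}{99}

\bibitem[Amengual et~al.(2022)]{AFS}
D.~Amengual, G.~Fiorentini, and E.~Sentana.
Specification tests for non-Gaussian structural vector autoregressions.
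CEMFI Working Paper 2212, 2022.

\bibitem[Cardoso(1989)]{Cardoso}
J.-F. Cardoso.
Source separation using higher order moments.
In \emph{Proceedings of the IEEE International Conference on Acoustics, Speech and Signal Processing}, pages 2109--2112, 1989.

\bibitem[Chen and Bickel(2005)]{CB}
A.~Chen and P.~Bickel.
Consistent independent component analysis and prewhitening.
\emph{IEEE Transactions on Signal Processing}, 53:3625--3632, 2005.

\bibitem[Cs{\"o}rg{\H o}(1981)]{Csorgo}
S.~Cs{\"o}rg{\H o}.
Multivariate empirical characteristic functions.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 55:203--229, 1981.

\bibitem[Drautzburg and Wright(2023)]{DW}
T.~Drautzburg and J.~H. Wright.
Refining set-identification in VARs through independence.
\emph{Journal of Econometrics}, 235:1827--1847, 2023.

\bibitem[Dufour(2006)]{Dufour}
J.-M. Dufour.
Monte Carlo tests with nuisance parameters: A general approach to finite-sample inference and nonstandard asymptotics.
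\emph{Journal of Econometrics}, 133:443--477, 2006.

\bibitem[Feinberg et~al.(2012)]{FKZ}
E.~A. Feinberg, P.~O. Kasyanov, and N.~V. Zadoianchuk.
Fatou's lemma for weakly converging probabilities.
arXiv:1206.4073, 2012.

\bibitem[Hallin et~al.(2024)]{HMN}
M.~Hallin, S.~G. Meintanis, and K.~Nordhausen.
Consistent distribution-free affine-invariant tests for the validity of independent component models.
arXiv:2404.07632, 2024.

\bibitem[Hoeffding(1951)]{Hoeffding}
W.~Hoeffding.
A combinatorial central limit theorem.
\emph{Annals of Mathematical Statistics}, 22:558--566, 1951.

\bibitem[Kim et~al.(2022)]{KBW}
I.~Kim, S.~Balakrishnan, and L.~Wasserman.
Minimax optimality of permutation tests.
\emph{Annals of Statistics}, 50:225--251, 2022.

\bibitem[Liu et~al.(2026)]{LWL}
M.~Liu, S.~Wang, and M.~E. Lopes.
A goodness-of-fit test for independent component models in high dimensions.
arXiv:2605.20099, 2026.

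\bibitem[Matteson and Tsay(2017)]{MT}
D.~S. Matteson and R.~S. Tsay.
Independent component analysis via distance covariance.
\emph{Journal of the American Statistical Association}, 112:623--637, 2017.

\bibitem[Meintanis and Iliopoulos(2008)]{MI}
S.~G. Meintanis and G.~Iliopoulos.
Fourier methods for testing multivariate independence.
\emph{Computational Statistics \& Data Analysis}, 52:1884--1895, 2008.

\bibitem[Niu and Bhattacharya(2022)]{NB}
Z.~Niu and B.~B. Bhattacharya.
Distribution-free joint independence testing and robust independent component analysis using optimal transport.
arXiv:2211.15639, 2022.

\bibitem[Rindt et~al.(2020)]{RSS}
D.~Rindt, D.~Sejdinovic, and D.~Steinsaltz.
Consistency of permutation tests for HSIC and dHSIC.
arXiv:2005.06573, 2020.

\bibitem[Schkoda and Drton(2025)]{SD}
D.~Schkoda and M.~Drton.
Goodness-of-fit tests for linear non-Gaussian structural equation models.
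\emph{Biometrika}, 112(4), 2025.

\bibitem[Serfozo(1982)]{Serfozo}
R.~Serfozo.
Convergence of Lebesgue integrals with varying measures.
\emph{Sankhy\=a, Series A}, 44:380--402, 1982.

\bibitem[Wald(1949)]{Wald}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

\end{thebibliography}

\appendix
\section{Resampling with re-estimation}\label{AppA}

Draw $\bZ_1^*,\ldots,\bZ_n^*$ from the residuals, independently across coordinates, either with replacement (Algorithm~1 of HMN) or without. Let $\hA_n^*$ be the estimator computed from the points $\hA_n^{-1}\bZ_j^*$. The new residuals are $\bB_n\bZ_j^*$, where $\bB_n\coloneqq\hA_n^*\hA_n^{-1}$. Denote by $T_n^*$ and $T_n^{\J*}$ the statistics computed from them. The $p$-value $q^*$ is the conditional probability that the resampled statistic is at least the observed one. Under Assumption~\ref{a2}, let $\bZ_\circ$ have independent components with the same marginals as $\bA\bX$.

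\begin{prop}\label{boot}
Let Assumptions \ref{a1} and \ref{a2} hold, let $\bX$ have a density, and let the scores be strictly monotone. If $\bB_n$ converges in probability to a nonrandom invertible $\bB$, then
\[
T_n^*/n\to\Delta(\bB\bZ_\circ)\quad\text{and}\quad T_n^{\J*}/n\to\Delta\big((\bB\bZ_\circ)^{\J}\big)\quad\text{in probability.}
\]
If moreover $\bB$ is a signed permutation matrix and the components of $\bA\bX$ are dependent, both tests reject with probability tending to one.
\end{prop}

\begin{proof}
Let $P_n^*$ be the empirical distribution of the $\bZ_j^*$, and let $C=\prod_\ell C_\ell$ be a dyadic cube. Given the data, $P_n^*(C)$ has mean $\prod_\ell P_n\{\bx:(\hA_n\bx)_\ell\in C_\ell\}$, which tends a.s.\ to $\Prob(\bZ_\circ\in C)$ by Lemma~\ref{plug}. Its conditional variance is at most $2/n$, by the binomial formula or by Lemma~\ref{var}. So $P_n^*(C)\to\Prob(\bZ_\circ\in C)$ in probability.

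Every subsequence has a further subsequence along which these countably many limits, and $\bB_n\to\bB$, hold a.s. The proof of Proposition~\ref{limit} uses nothing about the sample except \eqref{cubes}. It therefore applies along that subsequence, which proves the first claim. In the situation of the second, both limits are zero, while the observed statistics divided by $n$ have positive limits. Thus $\E q^*\to0$, and \eqref{MC} covers the sampled tests.
\end{proof}

\begin{rem}[Assumptions \ref{a1} and \ref{a2} do not suffice for the bootstrap]
Let $f_1$ and $f_2$ be the component densities in Proposition~\ref{counter}, and let $g_\ell$ be the orthogonal polynomial of degree five for $f_\ell$. For small $\varepsilon>0$, let $\bX$ have density
\[
f_1(x_1)f_2(x_2)\{1+\varepsilon g_1(x_1)g_2(x_2)\}.
\]
The marginals and the moments of order at most four do not depend on $\varepsilon$, so $\hG_n\to\bo I_2$ a.s. A matrix transforming $\bX$ into independent standardized components would be orthogonal and would diagonalize ${\rm diag}(\kappa_1+4,\kappa_2+4)$, hence would be a signed permutation. As $X_1$ and $X_2$ are dependent, ${\cal H}_0$ fails.

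Let $\hA_n$ equal $\bQ_{\pi/4}$ if three observations are collinear, and $\hG_n$ otherwise. The first case has probability zero, so Assumption~\ref{a2} holds with $\bA=\bo I_2$. A bootstrap sample, however, has three collinear points as soon as some index is drawn three times for the first coordinate. By the multinomial formula, this fails with probability at most $n!\,(1+1+\frac12)^n/n^n\to0$. Hence $\bB_n\to\bQ_{\pi/4}$ in probability, and the limits in Proposition~\ref{boot} are positive and free of $\varepsilon$. On the other hand, $\Delta(\bX)$ and $\Delta(\bX^{\J})$ are $O(\varepsilon^2)$. For small $\varepsilon$, therefore, $q^*\to1$ in probability and the power of both bootstrap tests tends to zero.
\end{rem}

\begin{rem}[Re-estimation does not restore exact size]\label{refit}
Take $\bX$ as in Proposition~\ref{counter}, and fix a small $\theta>0$. The first component of $\bQ_\theta\bX$ has excess kurtosis $\kappa_\theta\coloneqq\kappa_1\cos^4\theta+\kappa_2\sin^4\theta<\kappa_1$. Let $\hA_n$ equal $\bQ_\theta\hG_n$ if the first FOBI component has sample excess kurtosis above $(\kappa_1+\kappa_\theta)/2$, and $\hG_n$ otherwise. This estimator is symmetric and affine-equivariant, and $\hA_n\to\bQ_\theta$ a.s.

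By equivariance, $\bB_n$ is the same estimator evaluated at the $\bZ_j^*$. These points stay bounded and their cube frequencies converge, so their moments tend in probability to those of $\bZ_\circ$. For small $\theta$, the components of $\bZ_\circ$ are standardized, positively skewed, and in decreasing order of kurtosis, the first having excess kurtosis $\kappa_\theta$. With probability tending to one, the rotation is thus not applied to the resample, and $\bB_n\to\bo I_2$ in probability. Proposition~\ref{boot} now gives $\E q^*\to0$ for both statistics. Letting $\theta=\theta_n\to0$ slowly, as in the proof of Proposition~\ref{counter}, produces a strongly consistent estimator for which the null rejection probability tends to one.
\end{rem}

\end{document}
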